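# HOW MUCH ROOM DOES A RECYCLED FACET NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini showed that facets of 0/1-polytopes can be recycled into facets of the acyclic subgraph polytope. We determine, up to a constant factor, how many nodes this takes if the coefficients are to be preserved. The coefficients of any facet-defining inequality of a full-dimensional 0/1-polytope in $\mathbb R^d$ reappear, up to a common scaling, in an inequality on $O(d/\sqrt{\log d})$ nodes that defines a facet of both the linear ordering and the acyclic subgraph polytope. Some inputs require $\Omega(d/\sqrt{\log d})$ nodes. If $O(d)$ nodes are allowed, such an inequality can be computed in polynomial time. We also prove that the largest coefficient in a reduced facet-defining inequality of either polytope on $n$ nodes is $2^{\Theta(n^2\log n)}$.

## 1. Introduction

The facets of general 0/1-polytopes can be very numerous and very complicated. The polytopes of combinatorial optimization, by contrast, have short definitions and many symmetries. Are their facets any simpler? We study this question for the linear ordering polytope $P^n_{\mathrm{LO}}$ and the acyclic subgraph polytope $P^n_{\mathrm{AC}}$.

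For general 0/1-polytopes in $\mathbb R^d$ the extremes are well understood. The number of facets is $O((d-2)!)$ [10]. After the randomized constructions of Bárány and Pór [3] and their refinements, see [11], Castillo and Ferroni [6] gave explicit polytopes with at least $(d-\lceil 2\log_2 d\rceil-1)!$ facets. Call an inequality *reduced* if its coefficients and right-hand side are integers with greatest common divisor 1. By the work of Alon and Vũ [1], see [20], the largest possible coefficient in a reduced facet-defining inequality is $2^{\Theta(d\log d)}$. The supply of possible facets is also large, as the following example shows.

**Example 1.** Let $d\ge4$ and $k=\lfloor d/4\rfloor$. Choose any $e_1,\dots,e_{d-2k-1}\in\{0,\dots,2^k-1\}$ and put
$$c=(1;\ 1,2,\dots,2^{k-1};\ -1,-2,\dots,-2^{k-1};\ e_1,\dots,e_{d-2k-1}).$$
The entry $-2^i$ cancels the entry $2^i$, and it also cancels the sum of all entries preceding the entry $2^i$ of the second group. Each $e_j$ is cancelled by the negative entries given by its binary expansion. These relations determine $c$ from its first entry, so the 0/1-solutions of $c\cdot x=0$ span that hyperplane. Hence $c\cdot x\ge0$ defines a facet of the full-dimensional polytope $\operatorname{conv}\{x\in\{0,1\}^d:c\cdot x\ge0\}$. We obtain $2^{d^2/8-O(d)}$ pairwise non-proportional inequalities.

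Fiorini [9] gave a procedure that turns any facet of a full-dimensional 0/1-polytope into a facet of $P^n_{\mathrm{AC}}$. It leaves three matters open. It passes through a set covering instance that can be exponentially large, and gives no polynomial bound on $n$. Its output is shown to define a facet of $P^n_{\mathrm{LO}}$ only for special inputs. Finally, it is suggested in [9], without a formal statement, that the output retains the structure of the input. We give procedures that address all three.

The *net coefficient* of an arc $uv$ in an inequality $\sum a_{uv}x_{uv}\le\beta$ is $a_{uv}-a_{vu}$. We call the inequality a *common facet inequality* if $a\ge0$, if $a_{uv}a_{vu}=0$ for all arcs, and if it defines a facet of both $P^n_{\mathrm{LO}}$ and $P^n_{\mathrm{AC}}$. It *carries* a vector if the entries of that vector are the net coefficients of some arcs lying on distinct pairs of nodes.

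**Theorem 1.** *Let $d\ge2$, and let $c\cdot x\ge\tau$ be a reduced inequality defining a facet of a full-dimensional 0/1-polytope in $\mathbb R^d$.*

*(i) Some common facet inequality on $O(d/\sqrt{\log d})$ nodes, with rational coefficients, carries $(c,\tau)$.*

*(ii) For all large $d$, there are such inputs for which every common facet inequality carrying $(c,\tau)$ has $\Omega(d/\sqrt{\log d})$ nodes.*

*(iii) A reduced common facet inequality on $O(d)$ nodes carrying $(c,\tau)$ can be computed in time polynomial in $d$.*

All implied constants are absolute. In (i), passing to the reduced form may multiply the carried vector by a positive integer. Part (i) is a special case of the next result.

**Theorem 2.** *There is a constant $C$ with the following property. Let $m\ge2$, and let $M$ be an integer matrix with at most $m^2$ nonzero entries, whose absolute values have product at most $m^{m^2}$. Suppose that the kernel of $M$ is a line, spanned by a rational vector $z$. For $1\le u<v\le m$, let $w_{uv}$ be zero or an entry of $z$. Then for every $n\ge Cm$ there is a rational common facet inequality on the nodes $1,\dots,n$ with*
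$$a_{uv}-a_{vu}=w_{uv}\qquad(1\le u<v\le m).$$

Theorem 2 has two further consequences.

- Every polynomially bounded integer weighting of the pairs of $m$ nodes extends to a facet on $O(m)$ nodes.
- For both polytopes, the largest reduced facet coefficient and the number of facets are $2^{\Theta(n^2\log n)}$. These are the two measures of geometric complexity proposed in [9]. Up to the constant in the exponent, no 0/1-polytope of the same dimension does worse.

The procedure behind Theorem 2 has four phases.

**Phase 1.** Rewrite the system given by $M$ as a system of additions on a square array of side $O(m)$.

**Phase 2.** Place the array on pairs of nodes, so that each equation says that the weight between two node sets is zero.

**Phase 3.** Use $O(m)$ Boolean variables and one quadratic constraint to select any one of these $O(m^2)$ equations.

**Phase 4.** Turn the selector into a face of the linear ordering polytope, and pick a suitable facet containing it.

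Section 2 collects the tools and Section 3 proves Theorem 2. Section 4 derives Theorem 1 and the two consequences.

We close with related work. Doignon, Fiorini and Joret [8] developed the link between facets of stable set polytopes and of $P^n_{\mathrm{LO}}$. Billera and Sarangarajan [4] realized all 0/1-polytopes as faces of asymmetric traveling salesman polytopes. Maksimenko [16] realized the Boolean quadric polytope on $N$ variables as a face of $P^{2N}_{\mathrm{LO}}$. Such an embedding determines a lifted inequality only modulo the equations of the face, so by itself it does not prescribe individual coefficients. Maksimenko's face is the starting point of our Lemma 9. Other borrowed ideas are credited where they are used.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbb 1(E)$ for the truth value of a statement $E$.

### 2.1. The polytopes

A facet-defining inequality $c\cdot x\ge\tau$ of a full-dimensional 0/1-polytope in $\mathbb R^d$ is tight at $d$ affinely independent 0/1-points $x^1,\dots,x^d$. Thus $(c,\tau)$ spans the kernel of the *facet matrix*, whose rows are $(x^i,-1)$. If the inequality is reduced, Cramer's rule bounds the absolute values of its entries by $d!$.

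The polytope $P^n_{\mathrm{AC}}$ is the convex hull of the characteristic vectors of the acyclic arc sets of the complete digraph on $[n]$. A linear order $\prec$ on $[n]$ is identified with the vector $x_{uv}=\mathbb 1(u\prec v)$, and $P^n_{\mathrm{LO}}$ is the convex hull of these vectors. It satisfies $x_{uv}+x_{vu}=1$ and is full-dimensional in the coordinates $x_{uv}$ with $u<v$. Reversing all orders gives its symmetry $x\mapsto\mathbf 1-x$. The facets $x_{uv}\ge0$ are called *trivial*.

**Proposition 3.** *(i) (Grötschel, Jünger and Reinelt [12].) An inequality defining a facet of $P^n_{\mathrm{LO}}$ defines a facet of $P^{n'}_{\mathrm{LO}}$ for all $n'\ge n$.*

*(ii) (Balas and Fischetti [2].) If $a\cdot x\le\beta$ defines a non-trivial facet of $P^n_{\mathrm{LO}}$, with $a\ge0$ and $a_{uv}a_{vu}=0$ for all arcs, then it defines a facet of $P^n_{\mathrm{AC}}$.* □

Part (ii) is [9, Proposition 7] after the substitution $x\mapsto\mathbf 1-x$.

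An affine function on $P^n_{\mathrm{LO}}$ has a unique expression $\varphi=\varphi_0+\sum_{u<v}\varphi_{uv}x_{uv}$. For $V=[r]\subseteq[n]$, its *$V$-part* is the vector $(\varphi_{uv})_{u<v\le r}$.

**Lemma 4 (Extraction Lemma).** *Let $G$ be a nonempty face of $P^n_{\mathrm{LO}}$, and let $g$ be a rational vector with at least two nonzero entries. Suppose that the $V$-parts of the affine functions vanishing on $G$ form the line $\mathbb Rg$. Then for each $n'\ge n$ there is a rational common facet inequality on $[n']$ with net coefficients $g_{uv}$ for $u<v$ in $V$.*

*Proof.* The affine hull of $G$ is the intersection of the hyperplanes of the facets containing $G$. So the rational affine functions $\varphi\ge0$ defining these facets span the space of affine functions vanishing on $G$. One of them therefore has $V$-part $\lambda g$ with $\lambda\neq0$.

The function $\varphi(\mathbf 1-x)$ also defines a facet, and has the opposite $V$-part. After a positive scaling, we get a facet-defining inequality $\varphi\ge0$ with $V$-part $-g$. Write it as $-\sum_{u<v}\varphi_{uv}x_{uv}\le\varphi_0$, and remove negative coefficients by substituting $x_{uv}=1-x_{vu}$. This preserves net coefficients. The facet is non-trivial because $g$ has two nonzero entries, so Proposition 3 applies. □

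### 2.2. Elementary systems

Multiplying one unknown by $k$ through repeated doubling takes about $\log k$ auxiliary unknowns. We need to spend only a constant number on average, and achieve this by doing many multiplications at once. Orthogonal sign matrices also underlie the large coefficients of Håstad [13] and of Alon and Vũ [1].

**Lemma 5.** *For each integer $k\ge2$ there is a square $\{0,\pm1\}$-matrix $W_k$ of order $\nu_k\le k^2$ with $W_k^TW_k=kI$. It can be computed in time polynomial in $k$.*

*Proof.* For $k=2$, take the rows $(1,1)$ and $(1,-1)$. For an odd prime $k$, take Paley's conference matrix [17], of order $k+1$. It is the matrix of Legendre symbols of $i-j$ modulo $k$, bordered by a row and a column of ones, with a zero in the corner. For general $k$, take the Kronecker product over the prime factors of $k$, with multiplicity. □

Fix an integer $q\ge2$ and put $\nu_1=1$. Consider unknowns partitioned into *strings*, where a string of *type* $k\in[q]$ is an ordered list of $\nu_k$ unknowns. A *basic sum* is one of the following:

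- the empty sum, or a single unknown;
- the sum of the unknowns of a string of type $k\ge2$ at the positions where a given row of $W_k$ or $W_k^T$ has a given nonzero value.

A system is *$q$-elementary* if each equation reads $\sigma_1+\sigma_2=\sigma_3$, where the $\sigma_h$ are basic sums on pairwise disjoint sets of unknowns. In particular, all its coefficients lie in $\{0,\pm1\}$.

**Lemma 6 (Batching Lemma).** *Let $M$ be an integer matrix whose kernel is a line, spanned by a rational vector $z$. Let $D$ be the total number of base-$q$ digits of the nonzero entries of $M$. There is a $q$-elementary system with $O(D+q^3)$ unknowns and equations whose solution space is a line. This line is spanned by a vector $\hat z$ that extends $z$ and has a zero entry. If $z$ is integral, so is $\hat z$. The vector $\hat z$ can be computed in time polynomial in $q$ and the encoding length of $M$ and $z$.*

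*Proof.* Discard the zero rows of $M$. There is at most one zero column, hence at most $D+1$ columns. Start with one unknown $\zeta_j$ per column, and an extra unknown $\zeta_0$ with the equation $\zeta_0=0$.

We create further unknowns one at a time, each with a defining equation. A new unknown is a copy of an old one, the sum of two distinct old ones, or $k$ times an old one with $2\le k\le q$. By Horner's rule, $O(D)$ such steps produce, for every row $i$, two distinct unknowns equal to
$$\sum_{j:\,M_{ij}>0}M_{ij}\zeta_j\qquad\text{and}\qquad\sum_{j:\,M_{ij}<0}|M_{ij}|\zeta_j .$$
Add the equation saying that these two are equal. The solution space now projects isomorphically onto $\ker M$.

It remains to replace the multiplications. For each $k$, add fewer than $\nu_k$ multiplications of $\zeta_0$ by $k$, so that the multiplications by $k$ split into groups of size $\nu_k$. This adds at most $q^3$ steps. All unknowns created so far are strings of type 1.

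A group reads $\xi'=k\xi$, where $\xi$ and $\xi'$ are lists of $\nu_k$ unknowns. Introduce two new strings $\eta,\eta'$ of type $k$ and replace the group by
$$\eta=\xi,\qquad \eta'=W_k\eta,\qquad \xi'=W_k^T\eta'.$$
These equations determine $\eta$ and $\eta'$, and eliminating them gives back $\xi'=k\xi$. Once negative terms are moved to the other side, each scalar equation has the required form.

Finally, $\hat z$ is obtained from $z$ by evaluating the steps above. They have integer coefficients and produce numbers of polynomial length. □

### 2.3. Quadratic sets

A set $S\subseteq\{0,1\}^N$ is *quadratic* if it is the zero set in $\{0,1\}^N$ of a polynomial of degree at most two that is nonnegative on $\{0,1\}^N$. Clearly $S\times\{0,1\}$ is then quadratic as well. To *append* a function $f:S\to\{0,1\}$ is to replace $S$ by $\{(y,f(y)):y\in S\}$.

A *register* of length $p$ is a list of $p$ coordinates of which exactly one equals 1 at each point of $S$. Its *value* is the position of that 1.

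**Lemma 7.** *The following operations preserve quadratic sets:*

*(i) imposing $R=0$, where $R$ has degree at most two and is nonnegative on $S$;*

*(ii) appending an affine function with values in $\{0,1\}$ on $S$, or the product of two coordinates;*

*(iii) appending $\mathbb 1(\alpha_i\le k)$, where $i$ and $k$ are the values of two registers of length $p$, and $\alpha_1,\dots,\alpha_p$ are fixed integers.*

*Proof.* If $Q$ defines $S$, then $\mu Q+R$ defines the set in (i) for large $\mu$.

For the other parts, add a free coordinate $\xi$ and use (i). For an affine function $f$, take $R=(\xi-f)^2$. For the product $y_iy_j$, take Rosenberg's polynomial [18], $R=y_iy_j-2\xi y_i-2\xi y_j+3\xi$.

For (iii), let $(y_h)$ and $(y'_h)$ be the two registers. Put $\delta=\sum_h\alpha_hy_h-\sum_hhy'_h-\frac12$ and
$$R=\xi\delta-\sum_{h,h'}\min\{0,\ \alpha_h-h'-\tfrac12\}\,y_hy'_{h'} .$$
On $S\times\{0,1\}$ we have $\delta=\alpha_i-k-\frac12\ne0$ and $R=\xi\delta-\min\{0,\delta\}$. Hence $R\ge0$, with equality exactly when $\xi=\mathbb 1(\delta<0)$. □

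Three consequences will be useful. We can add a *free* register, by adding $p$ free coordinates and imposing $(\sum_h y_h-1)^2=0$. We can append a Boolean function of boundedly many coordinates, using boundedly many products and complements. We can append $\mathbb 1(\alpha_i=k)=\mathbb 1(\alpha_i\le k)-\mathbb 1(\alpha_i+1\le k)$ at the cost of three coordinates.

Part (iii) stores numbers in the coefficients of an inequality and reads them through its tight points. Castillo and Ferroni [6] use a related device to encode a permutation by its initial segments.

A family of sets is *$p$-layered* if it is the union of at most $p$ subfamilies, called *layers*, each consisting of pairwise disjoint sets.

**Lemma 8 (Selection Lemma).** *Let $|V|<p$ and let $\mathcal B$ be a $p$-layered family of subsets of $V$. Choose $B_{\omega,e}\in\mathcal B$ for all $\omega\in[p]^2$ and $e\in[6]$. There is a quadratic set with $O(p)$ coordinates that has exactly one point for each $\omega$, and whose coordinates include all the functions $\omega\mapsto\mathbb 1(v\in B_{\omega,e})$.*

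*Proof.* All registers have length $p$. Start with two free registers with values $i$ and $j$, and let $\omega=(i,j)$.

Given any map $f:[p]^2\to[p]$, we can add a register with value $f(i,j)$ as follows. Add a free register with value $k$. For each $h\in[p]$, append $\varepsilon_h=\mathbb 1(f(i,h)=k)$. Then impose $\sum_h y'_h(1-\varepsilon_h)=0$, where $(y'_h)$ is the register holding $j$. The left-hand side is nonnegative, and vanishes exactly when $k=f(i,j)$. This costs $4p$ coordinates.

Number the layers, and the members of each layer, by elements of $[p]$. This is possible because a layer has at most $|V|+1$ members. Let $\pi_h(v)$ be the number of the member of layer $h$ containing $v$, or 0 if there is none.

For each $e$, add two registers whose values $h,k$ are such that $B_{\omega,e}$ is member $k$ of layer $h$. Then append $\mathbb 1(\pi_h(v)=k)$ for each $v\in V$. These are the required functions. □

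### 2.4. From quadratic sets to linear orders

**Lemma 9 (Ordering Lemma).** *Let $S\subseteq\{0,1\}^N$ be a nonempty quadratic set and let $V=[r]$. For each $v\in V$ choose $i(v),j(v)\in[N]$, and put $X_v=y_{i(v)}y_{j(v)}$. For $n=2N+3r+2$, the polytope $P^n_{\mathrm{LO}}$ has a face $G$ whose vertices correspond bijectively to the points $y\in S$, in such a way that:*

*(i) each $X_v$ is an affine function of the vertex;*

*(ii) $x_{uv}=1-X_u+X_uX_v$ for $u<v$ in $V$;*

*(iii) the coordinate of every arc with an end outside $V$ is a polynomial in $y$ of degree at most three.*

*Proof.* Besides $V$, we use nodes $s_i,t_i$ for $i\in[N]$, and *separators* $o_0,\dots,o_r,o'_0,\dots,o'_r$. Given $y\in\{0,1\}^N$, form three lists, each by increasing $i$. The list $A_1$ consists of the nodes $s_i$ with $y_i=0$. The list $A_2$ consists of the consecutive pairs $t_i,s_i$ with $y_i=1$. The list $A_3$ consists of the nodes $t_i$ with $y_i=0$. Let $\prec_y$ be the order
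$$o_0,\dots,o_r,\quad A_1,\quad o'_0,\dots,o'_r,\quad A_2,\quad A_3,$$
with each $v\in V$ inserted between $o_{v-1}$ and $o_v$ if $X_v=0$, and between $o'_{v-1}$ and $o'_v$ if $X_v=1$.

We cut out these orders in steps. Each step imposes equality in inequalities that are valid on the current face, and so yields a face. By inspection, every $\prec_y$ satisfies the conditions of Steps 1–4. For an arbitrary order, write $y_i=x_{t_is_i}$.

*Step 1* (Maksimenko [16]). For $i<j$, impose $s_i\prec t_j$ and
$$x_{t_is_j}+x_{s_js_i}=y_i,\qquad x_{t_jt_i}+x_{t_is_j}=y_j .$$
Both equations are equality cases of the valid inequality $x_{ab}+x_{bc}\ge x_{ac}$. They give $x_{t_is_j}\le\min\{y_i,y_j\}$. If $y_i=y_j=1$, then $t_i\prec s_i\prec t_j\prec s_j$. Hence
$$x_{t_is_j}=y_iy_j,\qquad x_{s_js_i}=y_i-y_iy_j,\qquad x_{t_jt_i}=y_j-y_iy_j .$$
So the nodes $s_i,t_i$ are ordered as in $\prec_y$. Moreover, every polynomial in $y$ of degree at most two is now an affine function of the vertex. This gives (i).

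*Step 2.* Impose $o_0\prec\dots\prec o_r\prec o'_0\prec\dots\prec o'_r$ and, for all $i$ and $v$,
$$o_r\prec s_i,\qquad o'_r\prec t_i,\qquad o_{v-1}\prec v\prec o'_v,\qquad v\prec s_{i(v)},\qquad v\prec s_{j(v)} .$$

*Step 3.* If $y_i=1$, then $o'_r\prec t_i\prec s_i$. So $x_{o'_0s_i}\ge y_i$ is valid, and we impose equality. Now $y_i=0$ implies $o_r\prec s_i\prec o'_0$.

*Step 4.* If $o'_{v-1}\prec v$, then $s_{i(v)}$ and $s_{j(v)}$ come after $o'_0$, so $X_v=1$. Thus $x_{o'_{v-1}v}\le X_v$ is valid. So is $x_{o'_{v-1}v}\le x_{o_vv}$, because $o_v\prec o'_{v-1}$. Impose equality in both. Then $v$ lies between the same two consecutive separators as in $\prec_y$. The vertices of the current face are therefore exactly the orders $\prec_y$.

*Step 5.* Impose that the nonnegative polynomial defining $S$ vanishes. This gives $G$.

For $u<v$ in $V$, we have $v\prec_y u$ exactly when $X_u=1$ and $X_v=0$, which proves (ii). For $v\in V$, we have $x_{s_iv}=(1-y_i)X_v$ and $x_{t_iv}=0$. A coordinate between $v$ and a separator is affine in $X_v$. Coordinates with no end in $V$ have degree at most two. This proves (iii). □

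## 3. The procedure

In this section we prove Theorem 2. Let $m$, $M$, $z$ and $w$ be as in its statement.

### Phase 1: Arranging the unknowns in an array

Let $q=\lceil m^{1/3}\rceil$, so that $q\ge2$ and $m\le q^3\le8m$. The number of base-$q$ digits in $M$ is at most $m^2+\log_q m^{m^2}\le4m^2$. Lemma 6 gives a $q$-elementary system with $U=O(m^2)$ unknowns and $O(m^2)$ equations.

Put $\ell=8m+\lceil2\sqrt U\rceil=O(m)$. We write the unknowns in rows of length $\ell$. Each row holds strings of a single type $k$, side by side, in the column intervals $\{(j-1)\nu_k+1,\dots,j\nu_k\}$. A new row of a given type is started only when the previous one has no room for another string.

Since $\nu_k\le\ell$, all rows but one of each type are at least half full. So at most $2U/\ell+q\le\ell$ rows are used. Complete the arrangement to an $\ell\times\ell$ array with new unknowns, each set to zero by an equation.

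The resulting system has $O(m^2)$ equations. Its solutions are the multiples of a nonzero rational array $Z$, which contains a zero and all entries of $z$.

Every basic sum runs over the cells $\{i\}\times B$ for a row $i$ and a column set $B$. These column sets form an $O(m)$-layered family. Indeed, the empty set and the singletons form one layer. For a fixed type, matrix row and sign, different intervals give disjoint column sets. This accounts for at most $\sum_{k=2}^q4\nu_k\le4q^3\le32m$ further layers.

### Phase 2: Turning equations into tests

Let $V$ consist of $[m]$ and of new nodes $\rho^h_i,\gamma^h_i$ for $i\in[\ell]$ and $h\in[3]$. Number the new nodes so that $V=[r]$, where $r=m+6\ell$. A pair of nodes is *idle* if it is neither contained in $[m]$ nor of the form $\{\rho^h_i,\gamma^h_j\}$.

Define a weighting $g$ of the unordered pairs of $V$. It equals $w$ on the pairs in $[m]$, it vanishes on idle pairs, and
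$$g_{\rho^1_i\gamma^1_j}=g_{\rho^2_i\gamma^2_j}=Z_{ij},\qquad g_{\rho^3_i\gamma^3_j}=-Z_{ij}.$$
Since $Z\neq0$, the vector $g$ has at least three nonzero entries.

A *test* is a pair $(K,L)$ of disjoint subsets of $V$. A weighting $g'$ *passes* it if
$$g'(K,L):=\sum_{u\in K,\ v\in L}g'_{uv}=0 .$$
We use the following $O(m^2)$ tests.

(T1) For each idle pair $\{u,v\}$, the test $(\{u\},\{v\})$.

(T2) For $i,j\in[\ell]$ and $h\in[2]$, the test $(\{\rho^h_i,\rho^3_i\},\{\gamma^h_j,\gamma^3_j\})$.

(T3) For each equation $\sigma_1+\sigma_2=\sigma_3$ of Phase 1, where $\sigma_h$ runs over $\{i_h\}\times B_h$, the test with
$$K=\{\rho^1_{i_1},\rho^2_{i_2},\rho^3_{i_3}\},\qquad L=\{\gamma^h_j:h\in[3],\ j\in B_h\}.$$

(T4) For $u<v$ in $[m]$, the test $(\{u,\rho^3_i\},\{v,\gamma^3_j\})$, where $(i,j)$ is one cell with $Z_{ij}=w_{uv}$.

In every test, all pairs inside $K$ and all pairs inside $L$ are idle.

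**Lemma 10.** *A weighting passes all these tests if and only if it is a multiple of $g$.*

*Proof.* The tests (T1) say that $g'$ vanishes on idle pairs. Given this, (T2) says that the three arrays $(g'_{\rho^h_i\gamma^h_j})_{i,j}$ are $Z'$, $Z'$ and $-Z'$ for some $Z'$. Then (T3) says that $Z'$ solves the system of Phase 1, that is, $Z'=\lambda Z$ for some $\lambda$. Finally, (T4) says that $g'=\lambda w$ on the pairs in $[m]$. □

### Phase 3: Selecting a test

Let $\mathcal B$ consist of the empty set, the singletons of $V$, and the sets $\{\gamma^h_j:j\in B\}$, where $h\in[3]$ and $B$ is the column set of a basic sum. By Phase 1, this family is $O(m)$-layered. In each test, both $K$ and $L$ are unions of three members of $\mathcal B$.

Choose $p=O(m)$ such that $p>r$, the family $\mathcal B$ is $p$-layered, and there are at most $p^2$ tests. List the tests as $(K_\omega,L_\omega)$ for $\omega\in[p]^2$, with repetitions if necessary. Lemmas 7 and 8 give a quadratic set with $O(m)$ coordinates and one point for each $\omega$, whose coordinates include $\mathbb 1(v\in K_\omega)$ and $\mathbb 1(v\in L_\omega)$ for all $v\in V$.

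Add four free coordinates $\theta_1,\dots,\theta_4$. For each $v\in V$, append the four products below, and then the two sums:
$$y_{i(v)}=\mathbb 1(v\in K_\omega)\,\theta_1+\mathbb 1(v\in L_\omega)\,\theta_3,\qquad
y_{j(v)}=\mathbb 1(v\in K_\omega)\,\theta_2+\mathbb 1(v\in L_\omega)\,\theta_4 .$$
The sums lie in $\{0,1\}$ because $K_\omega$ and $L_\omega$ are disjoint.

The result is a quadratic set $S$ with $N=O(m)$ coordinates and one point for each $(\omega,\theta)\in[p]^2\times\{0,1\}^4$. For fixed $\omega$, every coordinate is either constant or equal to one of the $\theta_h$, and
$$X_v=y_{i(v)}y_{j(v)}=\begin{cases}\theta_1\theta_2&\text{if }v\in K_\omega,\\ \theta_3\theta_4&\text{if }v\in L_\omega,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

### Phase 4: Extracting the facet

Apply Lemma 9 to $S$. We obtain a face $G$ of a linear ordering polytope on $2N+3r+2=O(m)$ nodes. Only the arcs inside $V$ can have degree four in $\theta$, and this separates their coefficients from all the others.

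**Proposition 11.** *The $V$-parts of the affine functions vanishing on $G$ form the line $\mathbb Rg$.*

*Proof.* Let $\varphi$ vanish on $G$, and let $g'$ be its $V$-part. By Lemma 9, on the vertices of $G$ we have
$$\varphi=\sum_{u<v\le r}g'_{uv}X_uX_v+R(y),\qquad\deg R\le3 .$$
Fix $\omega$ and write this as a multilinear polynomial in $\theta$. The term $R$ has degree at most three in $\theta$. By (1), the coefficient of $\theta_1\theta_2\theta_3\theta_4$ is therefore $g'(K_\omega,L_\omega)$. The polynomial vanishes on $\{0,1\}^4$, so this coefficient is zero. Thus $g'$ passes all tests, and $g'\in\mathbb Rg$ by Lemma 10.

Conversely, consider
$$\varphi=\sum_{u<v\le r}g_{uv}\,\bigl(x_{uv}-1+x_{o_uu}\bigr),$$
where $o_u$ is the separator from the proof of Lemma 9. Its $V$-part is $g$. On the vertices of $G$ we have $x_{o_uu}=X_u$, so $\varphi=\sum g_{uv}X_uX_v$. Since $g$ vanishes inside $K_\omega$ and inside $L_\omega$, this equals $g(K_\omega,L_\omega)\,\theta_1\theta_2\theta_3\theta_4=0$. □

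Lemma 4 now gives a rational common facet inequality with net coefficients $g$ on $V$, for every $n\ge2N+3r+2$. As $g$ extends $w$, Theorem 2 is proved. □

## 4. Applications to the linear ordering polytope

### 4.1. Recycling with the fewest nodes

The facet matrix may have about $d^2$ nonzero entries. We save a logarithmic factor by tabulating subset sums, a device due to Lupanov [15].

*Proof of Theorem 1(i).* Let $k=\lfloor\log_2d\rfloor$ and split $[d]$ into $\lceil d/k\rceil$ groups of size at most $k$. Take an unknown $\zeta_J$ for each nonempty subset $J$ of a group, and one more unknown $\zeta_*$. For $|J|\ge2$, with $j=\max J$, impose
$$\zeta_J=\zeta_{J\setminus\{j\}}+\zeta_{\{j\}} .$$
These equations say that $\zeta_J=\sum_{j\in J}\zeta_{\{j\}}$, and there are at most $d\lceil d/k\rceil$ of them.

For each row $(x^i,-1)$ of the facet matrix, impose $\sum_J\zeta_J=\zeta_*$, where $J$ runs over the nonempty intersections of the support of $x^i$ with the groups.

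The solution space is a line, spanned by a vector with $\zeta_{\{j\}}=c_j$ and $\zeta_*=\tau$. The system has $O(d^2/\log d)$ nonzero coefficients, all equal to $\pm1$. Apply Theorem 2 with $m=O(d/\sqrt{\log d})$, chosen so that also $\binom m2\ge d+1$. □

*Proof of Theorem 1(ii).* Suppose that each inequality of Example 1 is carried on at most $n$ nodes. We may assume $n\le d$. By Proposition 3, each is then carried on exactly $n$ nodes.

A facet of $P^n_{\mathrm{LO}}$ determines its net coefficients up to a positive factor. Hence a facet, together with a list of $d+1$ arcs, accounts for at most one inequality of the example. By the bound of [10] quoted in the introduction, there are $2^{O(n^2\log n)}$ facets. There are at most $n^{2(d+1)}$ lists. Taking logarithms,
$$d^2/8\le O(n^2\log d+d\log d),$$
so $n=\Omega(d/\sqrt{\log d})$. □

### 4.2. Recycling in polynomial time

Call a nonzero vector $b\in\mathbb Z^k$ *rigid* if it spans the kernel of a $\{0,\pm1\}$-matrix. Equivalently, $b^\perp$ has a basis in $\{0,\pm1\}^k$.

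The next inequality is a weighted form of the reinforced fence inequalities of Suck [19] and of Leung and Lee [14]. The polynomial $Q$ in its proof is the usual one for hypermetric inequalities [5, 7]. The passage from $Q$ to linear orders follows the pattern of [9, Proposition 14].

**Proposition 12.** *Let $b\in\mathbb Z^k$ be rigid and positive, with $b_1=1$. For $\alpha=(i,h)\in[k]\times[4]$, take two nodes $s_\alpha,t_\alpha$ and put $b_\alpha=b_i$. Let $T=2\sum_{i=1}^kb_i$ and $\mu_\alpha=b_\alpha(2T+1-b_\alpha)/2$. Then*
$$\sum_\alpha\mu_\alpha\,x_{s_\alpha t_\alpha}-\sum_{\alpha\ne\alpha'}b_\alpha b_{\alpha'}\,x_{s_\alpha t_{\alpha'}}\le\frac{T(T+1)}2,\tag{2}$$
*where the second sum is over ordered pairs, defines a facet of $P^{8k}_{\mathrm{LO}}$.*

*Proof.* For a 0/1-vector $(y_\alpha)$, put $u_i=\sum_hy_{(i,h)}-2$. Then $b\cdot u=\sum_\alpha b_\alpha y_\alpha-T$, and
$$Q(y):=\tfrac12(b\cdot u)(b\cdot u-1)=\frac{T(T+1)}2-\sum_\alpha\mu_\alpha y_\alpha+\sum_{\{\alpha,\alpha'\}}b_\alpha b_{\alpha'}y_\alpha y_{\alpha'}\ \ge\ 0 .$$
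Given a linear order, let $y_\alpha=x_{s_\alpha t_\alpha}$. For $\alpha\neq\alpha'$, acyclicity gives
$$x_{s_\alpha t_{\alpha'}}+x_{s_{\alpha'}t_\alpha}\ge y_\alpha y_{\alpha'} .\tag{3}$$
So the slack of (2) is at least $Q(y)$, and (2) is valid.

*Claim. A multilinear polynomial $R$ of degree at most two that vanishes at the 0/1-zeros of $Q$ is a multiple of $Q$.*

Let $v^1,\dots,v^{k-1}\in\{0,\pm1\}^k$ be a basis of $b^\perp$, and let $v^k$ be the first unit vector, so that $b\cdot v^k=1$. Call the four variables with the same index $i$ a *group*.

Fix $\alpha\ne\alpha'$ in one group. Let $\Delta$ be the difference between the restrictions of $R$ to $(y_\alpha,y_{\alpha'})=(1,0)$ and to $(y_\alpha,y_{\alpha'})=(0,1)$. It is an affine function of the remaining variables. Both restrictions have the same $u$, and $\Delta$ vanishes whenever $b\cdot u\in\{0,1\}$.

In particular, $\Delta$ vanishes when exactly half of the remaining variables of each group equal 1. Exchanging a 0 and a 1 shows that its coefficients are constant on each group. So $\Delta$ is an affine function of $u$. Every $u\in\{0,\pm1\}^k$ is attained, so $\Delta$ vanishes at $0,v^1,\dots,v^k$. Hence $\Delta=0$.

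Thus $R$ is symmetric within each group. On 0/1-points it therefore equals a polynomial $\bar R(u)$ of degree at most two. Every $u\in\{-2,\dots,2\}^k$ is attained. So $\bar R$ vanishes at $0$, $v^j$ and $v^j+v^{j'}$ for $j\le j'<k$, and hence on all of $b^\perp$. It follows that $\bar R$ is $b\cdot u$ times an affine function. That function vanishes at $v^k$ and at $v^k+v^j$ for $j<k$, so it is a multiple of $b\cdot u-1$. This proves the claim.

Now let $\varphi$ be an affine function vanishing on all orders tight for (2). Express it through the variables $x_{s_\alpha t_{\alpha'}}$, one variable for each pair of $s$-nodes, and one for each pair of $t$-nodes.

For a zero $y$ of $Q$, consider the orders that list first the nodes $t_\alpha$ with $y_\alpha=0$, then the consecutive pairs $s_\alpha,t_\alpha$ with $y_\alpha=1$, and last the nodes $s_\alpha$ with $y_\alpha=0$. The arrangement within each of the three parts is arbitrary. These orders satisfy (3) with equality, so they are tight.

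Fix any $\alpha\neq\alpha'$. There is a point with $u=0$ and $y_\alpha=y_{\alpha'}=0$. Adjacent transpositions in its orders show that $\varphi$ has coefficient zero on $\{s_\alpha,s_{\alpha'}\}$ and on $\{t_\alpha,t_{\alpha'}\}$. There is also a point with $u=0$ and $y_\alpha=y_{\alpha'}=1$. Exchanging the two pairs when they are adjacent then shows that $x_{s_\alpha t_{\alpha'}}$ and $x_{s_{\alpha'}t_\alpha}$ have the same coefficient.

So $\varphi$ is a linear combination of 1, the variables $x_{s_\alpha t_\alpha}$, and the left-hand sides of (3). The corresponding combination of $1$, $y_\alpha$ and $y_\alpha y_{\alpha'}$ vanishes at the zeros of $Q$. By the claim, $\varphi$ is a multiple of the slack of (2). Hence (2) defines a facet. □

*Proof of Theorem 1(iii).* Let $e$ be a nonzero entry of $c$, so that $|e|\le d!$. Apply Lemma 6 to the one-row matrix $(e,-1)$, with $z=(1,e)$ and $q=\lceil d^{1/3}\rceil$. Here $D\le3d+2$. In polynomial time we obtain a rigid integer vector $\hat z$ with $O(d)$ entries, among them 1 and $e$.

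The concatenation of $\hat z$ and $(c,\tau)$ is rigid. To see this, take the elementary system for $\hat z$, the facet matrix for $(c,\tau)$, and one equation identifying the two copies of $e$. Deleting zero entries and changing signs preserve rigidity. This gives a positive rigid vector $b$ with $O(d)$ entries and, after reordering, $b_1=1$. The facet matrix is not needed to compute $b$.

Write down (2), and substitute $x_{s_\alpha t_{\alpha'}}=1-x_{t_{\alpha'}s_\alpha}$ for $\alpha\ne\alpha'$. The numbers $\mu_\alpha$ are positive integers. By Propositions 3 and 12, the result is a common facet inequality with integer coefficients.

The arc from $t_{(1,1)}$ to $s_{(i,2)}$ has net coefficient $b_i$, and its reverse has net coefficient $-b_i$. So the inequality carries the nonzero entries of $(c,\tau)$, and it is reduced because $b_1=1$. Adding $d$ unused nodes provides pairs for the zero entries. □

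### 4.3. Prescribed and extremal coefficients

**Corollary 13.** *Let $m\ge2$ and $k\ge1$. For $1\le u<v\le m$, let $w_{uv}$ be integers with $|w_{uv}|\le m^k$. There is a rational common facet inequality on $O(\sqrt k\,m)$ nodes with $a_{uv}-a_{vu}=w_{uv}$ for all these pairs.*

*Proof.* The system $\zeta_{uv}=w_{uv}\zeta_0$ has the solution line spanned by $(1,w)$. It has at most $m^2$ nonzero coefficients, whose absolute values have product at most $m^{km^2}$. Apply Theorem 2 with $\lceil\sqrt k\rceil m$ in place of $m$, extending $w$ by zeros. □

**Corollary 14.** *Consider $P^n_{\mathrm{AC}}$, or $P^n_{\mathrm{LO}}$ in the coordinates $x_{uv}$ with $u<v$. The largest absolute value of a coefficient in a reduced facet-defining inequality is $2^{\Theta(n^2\log n)}$. So is the number of facets.*

*Proof.* Both are full-dimensional 0/1-polytopes of dimension less than $n^2$. The upper bounds follow from Section 2.1 and [10].

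Let $n$ be large and $m=\lfloor n/C\rfloor$. Apply Theorem 2 to $M=(e,-1)$, where $e=m^{m^2}$, with $w_{12}=1$ and $w_{13}=e$. In the reduced form of the resulting inequality, the coefficient of $x_{13}$ is a positive multiple of $e$.

Next take all weightings $w$ with $w_{12}=1$ and all other entries in $[m]$. As in the proof of Corollary 13, each extends to a common facet inequality on $n$ nodes. No two of these weightings are proportional, so they give $m^{\binom m2-1}$ distinct facets of each polytope. □

## 5. Further Remarks

The first three phases do not involve linear orders, and they also produce large coefficients for the Boolean quadric polytope. The faces of that polytope correspond to the quadratic sets. Append the products $X_v$ to the set $S$ of Phase 3, and consider the polynomials of degree at most two that vanish on the resulting set. By the argument of Proposition 11, their coefficients on the monomials $X_uX_v$, $u<v$, form the line $\mathbb Rg$. So some facet has a nonzero multiple of $g$ in these positions. The covariance map [7] preserves the ratios of these coefficients. As in Corollary 14, the largest reduced facet coefficient of the cut polytope of $K_n$ is therefore $2^{\Theta(n^2\log n)}$.

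Two questions remain about the gap between parts (i) and (iii) of Theorem 1. The face $G$ is explicit, but Lemma 4 only shows that a suitable facet contains it. Can such a facet, on $O(d/\sqrt{\log d})$ nodes, be found in polynomial time? Can it be chosen so that its reduced form carries $(c,\tau)$ itself, rather than a multiple? Part (iii) achieves both at the price of a factor $O(\sqrt{\log d})$ in the number of nodes.
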